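# Bounded-Size Tiling Is Polynomially Suboptimal, and Optimal Data Movement Is Undecidable, for Loop Nests with a Fixed Accumulation Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-driven loop optimizers rely on two expectations: that a few levels of tiling suffice to minimize data movement, and that the minimum can be computed. For affine loop nests with large bounds and freely reorderable iterations, both hold up to constant factors. This paper proves that both fail when each output must be accumulated in program order, even for a single atomic statement in a perfect nest over a cube. We consider a cache of $M$ words and loop bounds at least a suitable polynomial in $M$. For every $\varepsilon>0$ there is a nest in which a legal schedule performs $M^{1-\varepsilon}$ iterations per load, while every legal polyhedral schedule of bounded size performs $O(M^{\varepsilon})$. A smaller polynomial gap already occurs in a three-loop correlation, whose optimal exponent is given by the Katz–Tao sum-difference constant. It is also undecidable whether a given nest admits $M^{1/2-o(1)}$ iterations per load. In contrast, for large stride-one CNN layers with a fixed kernel, rectangular tiling remains asymptotically optimal under each of the six orders of the reduction loops.

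## 1 INTRODUCTION

Li, Xu, Sukumaran-Rajam, Rountev and Sadayappan [1] showed that the convolution

$$Out[n,k,h,w]=\sum_{c,r,s} In[n,c,h+r,w+s]\cdot Ker[k,c,r,s] \tag{1}$$

can be optimized without auto-tuning. They use one level of tiling per level of memory, reduce the 5040 loop orders of a level to eight, and obtain tile sizes from a solver. They propose extending this method to other tensor computations inside polyhedral compilers.

That proposal raises two questions. *Does a design space of this kind contain a near-optimal schedule? Can the optimal data movement be computed from the loop nest?*

The analysis in [1] allows the terms of each sum to be added in any order. A general-purpose compiler usually lacks this freedom, because it must preserve dependences and floating-point addition is not associative. Existing work leaves both questions open in that setting.

**Reorderable loop nests:** When dependences are ignored and loop bounds are large, the optimal number of iterations per load is of order $M^{\sigma}$ for a computable rational $\sigma$, degenerate cases aside [3]. One level of parallelepiped tiling attains it [4].

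**Loop nests with dependences:** Lower bounds can be derived automatically [8, 9], and legal tilings can be generated automatically [10]. There is no general guarantee that the two meet.

We answer both questions negatively for very simple dependences: one chain of updates for each output.

**Contributions:** All results treat the statement as atomic and assume loop bounds that are large relative to $M$. The first three concern *channel-innermost* nests, in which the innermost reduction index is a separate subscript of every input.

● We characterize the optimal reuse exponent over all legal schedules as the best exponent in a projection inequality (Theorem 1).

● We show that polyhedral schedules of bounded size can move $M^{1-\varepsilon}$ times more data than necessary (Theorems 2 and 3). The bound covers skewing, permutation, index-set splitting and multi-level tiling, with arbitrary coefficients. On these nests, a near-optimal tiling for a *single* cache would need $\Omega(\log M)$ levels.

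● We prove that it is undecidable whether the optimal exponent equals $1/2$, even for a two-dimensional output and a fixed number of inputs (Theorem 4).

● For Eq. 1 with a fixed kernel, we determine the optimal data movement, with its leading constant, under each order of the reduction loops (Theorem 5).

## 2 OVERVIEW

### 2.1 Programs, Schedules and Costs

Write $[N]=\{0,\dots,N-1\}$. A *channel-innermost nest* is specified by integers $a,b,n\ge1$ and integer linear maps $\phi_j:\mathbb Z^{a+b}\to\mathbb Z^{d_j}$ for $1\le j\le n$. It has $d=a+b+1$ loops and accesses $n+1$ distinct arrays.

```
for i in [N]^a
 for t in [N]^b      // lexicographic order
  for c in [N]
   Out[i] += A1[phi_1(i,t)][c] * ... * An[phi_n(i,t)][c]
```
**Listing 1: A channel-innermost nest**

A *schedule* is a total order on the $N^d$ iterations. It is *legal* if, for each $i$, the updates of $Out[i]$ occur in lexicographic order of $(t,c)$.

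The cache holds $M\ge n+1$ words and is initially empty. Each iteration is executed once and needs all its operands in cache. The *cost* of a schedule is its number of loads under the best replacement policy. Stores are no more numerous than loads and are not counted. The *reuse* is the number of iterations divided by the cost. Up to constant factors, our bounds also hold for LRU replacement [24].

A *polyhedral schedule of size $\kappa$* computes integers $y_1,\dots,y_\kappa$ from the iteration vector $x=(i,t,c)$. Each instruction has one of the forms

$$y_l=\lfloor\alpha\rfloor \qquad\text{or}\qquad y_l=(\text{if }\alpha\ge0\text{ then }\beta\text{ else }\gamma).$$

Here $\alpha,\beta,\gamma$ are affine functions of $x,y_1,\dots,y_{l-1}$, with real coefficients in $\alpha$ and integer coefficients in $\beta,\gamma$. Some of the $y_l$, listed in a fixed order, form a time stamp that is injective on $[N]^d$. Iterations run in lexicographic order of their time stamps.

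The coefficients are unrestricted and may depend on $M$ and $N$. An $L$-level tiling, with any skews, permutations and tile sizes, has size $O(dL)$. A piecewise quasi-affine schedule, as used in isl [11], has bounded size if it has boundedly many dimensions, divisions and constraints.

Implied constants may depend on the nest and on $\varepsilon$. "For large $N$" means for all $N\ge M^{C}$, where $C$ is such a constant.

### 2.2 Key Ideas

Listing 2 shows the phenomenon in a small case.

```
for i in [N]
 for t in [N]
  for c in [N]
   Out[i] += A1[t-i][c] * A2[t][c] * A3[t+i][c]
```
**Listing 2: A three-way multi-channel correlation**

If terms may be reordered, a tile of size $\lfloor M/6\rfloor\times\lfloor M/6\rfloor\times1$ gives reuse of order $M$. That tiling is illegal, because an output must finish every channel for one value of $t$ before it starts the next. For long periods, each output in cache is therefore held at one value $t=\tau(i)$.

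The scheduler can still choose which outputs to hold and how to stagger them. Consider the six pairs

$$(i,t)\in\{(\pm1,1),\ (\pm2,4),\ (\pm3,3)\}. \tag{2}$$

They have six different values of $i$, but each of $t-i$, $t$ and $t+i$ takes only three values. This configuration appears in Katz and Tao [12], following Ruzsa. Repeating it in $L$ digit positions gives $6^L$ outputs that need only $3^L$ words of each input per channel. The resulting reuse exponent is $1-\log3/\log6>0.386$.

The repeated set is fractal. By contrast, the sets that a bounded-size polyhedral schedule works on contain large, approximately additive pieces. On such a piece $\tau$ behaves like a linear operator, and reuse of the three inputs comes from three different eigenspaces. These are independent, so one of them has at most a third of the dimension. This limits reuse to $O(M^{1/3})$, as Sec. 4 proves.

Sec. 5 turns the same observation around. Suitable subscripts force every nearly perfect schedule to behave like a family of linear operators with prescribed relations, and the consistency of those relations is undecidable.

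## 3 ANALYTICAL MODELING FOR A FIXED ACCUMULATION ORDER

Let $\pi(i,t)=i$. A *front* is a nonempty finite set $G\subset\mathbb Z^{a+b}$ on which $\pi$ is injective. Its *footprint* is $F(G)=\max_j|\phi_j(G)|$. Define

$$\rho=\sup\left\{1-\frac{\log F(G)}{\log|G|}\ :\ G\text{ a front},\ |G|\ge2\right\}\in[0,1]. \tag{3}$$

**Theorem 1.** *For every channel-innermost nest:*

1. *If $N>4M^2$, every legal schedule has reuse at most $8M^\rho$.*
2. *For every $\varepsilon>0$ and large $N$, some legal polyhedral schedule of size $O(\log M)$ has reuse $\Omega(M^{\rho-\varepsilon})$.*

### 3.1 Bounding the Reuse of Any Schedule

Following Hong and Kung [2], cut an execution into *segments* of $M$ loads each, the last possibly shorter. A segment accesses at most $2M$ words. If $S$ is its set of iterations, its *slices* are the nonempty sets $S_c=\{(i,t):(i,t,c)\in S\}$.

**Lemma 1.** *Let $N>4M^2$. Every slice of a legal schedule is a front. If $\Lambda\ge1$, $0\le\beta\le1$, and every slice satisfies $|S_c|^{1-\beta}\le\Lambda F(S_c)$, then the reuse is at most $8\Lambda M^\beta$.*

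*Proof.* Let $S'$ consist of the first $\min(N,|S|)$ iterations of a segment. Those with a given $i$ are consecutive in the order of $(t,c)$. There are at most $N$ of them, so they have distinct values of $c$. The segment involves at most $2M$ values of $i$ and at most $2M$ values of $c$. Hence $|S'|\le4M^2<N$, and so $S'=S$. Every slice is therefore a front with at most $2M$ points.

Different slices use different input words, so $\sum_cF(S_c)\le2M$. Thus

$$|S|=\sum_c|S_c|\le(2M)^\beta\Lambda\sum_cF(S_c)\le\Lambda(2M)^{1+\beta}.$$

The number $k$ of segments is at least $N^d/(\Lambda(2M)^{1+\beta})$, and it is at least two because $|S|<N$. The cost is at least $M(k-1)\ge Mk/2$, which gives the claim. ∎

By Eq. 3, the hypothesis holds with $\beta=\rho$ and $\Lambda=1$. This proves part 1 of Theorem 1.

### 3.2 Constructing a Matching Schedule

**Lemma 2.** *Let $G$ be a front with $(n+1)|G|\le M\le N$. Suppose that a labeling $\mathrm{grp}(i)$ splits $[N]^a$ into $k$ groups, and that $\tau:[N]^a\to\mathbb Z^b$ satisfies $\|\tau(i)\|_\infty\le N$. Suppose also that, for each group, the points $(i,\tau(i))$ lie in one translate of $G$. Then the time stamp*

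$$(\mathrm{grp}(i),\ t-\tau(i),\ c,\ i)$$

*defines a legal schedule of cost $O(kN^{b+1}F(G))$.*

*Proof.* For fixed $i$ the order is that of $(t,c)$, so the schedule is legal. Keep the outputs of the current group in cache. There are at most $|G|$ of them.

Within a group, $(t-\tau(i),c)$ takes at most $(3N)^bN$ values. For each value, the points $(i,t)$ lie in a translate of $G$ and need at most $nF(G)\le n|G|$ input words. These fit beside the outputs. The cost is at most $N^a+k(3N)^bNnF(G)$, and $N^a\le k|G|\le kN$. ∎

We use the standard digit construction for projection inequalities (see [15]). Translate a front $G$ so that $\pi(G)\subset[B]^a$ for some $B\ge2$, and put

$$G^{(L)}=\Big\{\sum_{l<L}B^l\gamma_l\ :\ \gamma_l\in G\Big\}.$$

By uniqueness of base-$B$ expansions, this is a front with

$$|G^{(L)}|=|G|^L,\qquad F(G^{(L)})\le F(G)^L,\qquad\pi(G^{(L)})\subset[B^L]^a. \tag{4}$$

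*Proof of Theorem 1, part 2.* Choose $G$ with $|G|\ge2$ and $F(G)\le|G|^{1-\rho+\varepsilon/2}$.

A translate of $\pi(G)$ by a uniform vector in $\{-B+1,\dots,B\}^a$ covers a given point of $[B]^a$ with probability $|G|/(2B)^a$. By a union bound, there is a set $T$ with

$$[B]^a\subset T+\pi(G),\qquad|T|\le\lambda B^a/|G|,\qquad\lambda=2^a(a\ln B+2).$$

Replacing $(G,B)$ by $(G^{(m)},B^m)$ for a large constant $m$, we may assume that $\lambda\le|G|^{\varepsilon/2}$. For each $\delta\in[B]^a$, fix $o(\delta)\in T$ and $\gamma(\delta)\in G$ with $\delta=o(\delta)+\pi(\gamma(\delta))$.

Let $L\ge0$ be the largest integer with $(n+1)|G|^L\le M$. Write $i=B^Li'+\sum_{l<L}B^l\delta_l$ with $\delta_l\in[B]^a$. Set

$$\mathrm{grp}(i)=(i',o(\delta_0),\dots,o(\delta_{L-1})),$$

and let $\tau(i)$ be the last $b$ coordinates of $\sum_lB^l\gamma(\delta_l)$. Then

$$(i,\tau(i))=\Big(B^Li'+\sum_lB^lo(\delta_l),\ 0\Big)+\sum_lB^l\gamma(\delta_l),$$

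so each group lies in one translate of $G^{(L)}$.

For large $N$, both $B^L$ and $\|\tau\|_\infty=O(B^L)$ are at most $N$. The number of groups is then at most $\lceil N/B^L\rceil^a|T|^L\le(2N)^a(\lambda/|G|)^L$. By Lemma 2 the cost is

$$O\big(N^d(\lambda F(G)/|G|)^L\big)=O\big(N^d|G|^{-L(\rho-\varepsilon)}\big)=O\big(N^dM^{-(\rho-\varepsilon)}\big).$$

Each digit takes $O(1)$ floor instructions. The constant-size tables $o$ and $\gamma$ take $O(1)$ conditional instructions per digit. The size is therefore $O(L+1)=O(\log M)$. ∎

## 4 LIMITS OF THE POLYHEDRAL DESIGN SPACE

Let $n>b$, and let $z_1,\dots,z_n$ be distinct integers. The *evaluation nest* $E(b;z_1,\dots,z_n)$ has $a=1$ and

$$\phi_j(i,t_1,\dots,t_b)=z_j^b\,i+z_j^{b-1}t_1+\dots+t_b.$$

Listing 2 is $E(1;-1,0,1)$.

**Theorem 2.** *For every evaluation nest there is a constant $C$ such that, when $N>4M^2$, every legal polyhedral schedule of size $\kappa$ has reuse at most $2^{C\kappa}M^{b/n}$.*

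We need two facts about finite sets of integer vectors. Write $mP$ for the $m$-fold sumset of $P$. The Plünnecke–Ruzsa inequality [17] states that

$$|P+P|\le K|P|\quad\Longrightarrow\quad|kP-lP|\le K^{k+l}|P|. \tag{5}$$

Also, if a linear map $\psi$ is constant on $R$, then

$$|\psi(P)|\cdot|R|\le|P+R|, \tag{6}$$

because translates $p+R$ with different values of $\psi(p)$ are disjoint.

### 4.1 Additive Structure of Polyhedral Slices

**Lemma 3.** *Let $K=2^{d+4\kappa}$. Every slice $S_c$ of a polyhedral schedule of size $\kappa$ contains a set $G$ with $|G|\ge|S_c|/K$ and $|G+G|\le K|G|$.*

*Proof.* The segment consists of all iterations whose time stamps lie between its first stamp $\theta^-$ and its last stamp $\theta^+$. Classify the points of $S_c$ by three things:

- the outcomes of the conditional instructions;
- the first position, if any, at which the time stamp differs from $\theta^-$;
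- the first position, if any, at which it differs from $\theta^+$.

There are at most $2^\kappa(\kappa+1)^2$ classes.

For each class, the vectors $(x,y_1,\dots,y_\kappa)$ are exactly the integer points of a convex subset of $\mathbb R^{d+\kappa}$. Indeed, a floor instruction becomes $y_l\le\alpha<y_l+1$. A conditional with known outcome becomes one inequality and one equation. The loop bounds, the value of $c$ and the two time-stamp comparisons are also linear conditions.

Subdivide each class by the parities of all $d+\kappa$ coordinates. This gives at most $K$ parts. Let $G\subset S_c$ be the largest. The midpoint of two lifted points of $G$ is an integer point of the same convex set. Hence $(p+p')/2\in S_c$ for all $p,p'\in G$, and $|G+G|\le|S_c|\le K|G|$. ∎

### 4.2 Footprints of Additively Structured Fronts

**Lemma 4.** *For an evaluation nest, put $\mu=\max_{0\le m<n}\sum_j|z_j|^m$, with $0^0=1$. If a front $G$ satisfies $|G+G|\le K|G|$, then*

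$$|G|^{1-b/n}\le K^{2\mu+1}F(G).$$

*Proof.* Let $W_j=(G-G)\cap\ker\phi_j$. Considering the largest fiber of $\phi_j$ in $G$ gives $|W_j|\ge|G|/F(G)$.

Let $Z=\mu G-\mu G$. By Eq. 5, $|Z|\le K^{2\mu}|G|$. Since $|\pi(G)|=|G|$, Eqs. 5 and 6 show that every fiber of $\pi$ in $Z$ has at most $|G+Z|/|G|\le K^{2\mu+1}$ points.

To $(p_1,\dots,p_n)\in W_1\times\dots\times W_n$ associate the vectors

$$s_m=\sum_jz_j^m\,p_j\in Z,\qquad0\le m<n.$$

They determine $(p_1,\dots,p_n)$, because the Vandermonde matrix is invertible.

Number the coordinates $0,\dots,b$, so that $\pi(p)=p[0]$. Multiplying $\phi_j(p_j)=0$ by $z_j^m$ and summing over $j$ gives

$$s_{m+b}[0]+s_{m+b-1}[1]+\dots+s_m[b]=0,\qquad0\le m<n-b.$$

Thus $s_m,\dots,s_{m+b-1}$ determine $\pi(s_{m+b})$. Each of the first $b$ vectors has at most $|Z|$ possible values. Each later vector has at most $K^{2\mu+1}$ possible values once its predecessors are fixed. Therefore

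$$\big(|G|/F(G)\big)^n\le\prod_j|W_j|\le K^{n(2\mu+1)}|G|^b.$$

Taking $n$th roots proves the lemma. ∎

*Proof of Theorem 2.* Every slice is a front by Lemma 1, and hence so is the subset $G$ from Lemma 3. Lemma 4 gives

$$|S_c|^{1-b/n}\le K|G|^{1-b/n}\le K^{2\mu+2}F(S_c).$$

Apply Lemma 1 with $\beta=b/n$ and $\Lambda=2^{(d+4\kappa)(2\mu+2)}$. ∎

### 4.3 The Three-Loop Nest

Let $\mathrm{SD}$ be the least exponent such that, for every finite set of rational pairs $(x,y)$,

$$\#\{x-y\}\le\max\big(\#\{x\},\#\{y\},\#\{x+y\}\big)^{\mathrm{SD}}.$$

Lemm [13] proved $\mathrm{SD}\ge1.77898$, and Katz and Tao [12] proved $\mathrm{SD}\le11/6$. See [14] for this formulation and [16] for a recent improvement of the upper bound.

**Corollary 1.** *For Listing 2 and large $N$:*

1. *The optimal reuse exponent is $\rho=1-1/\mathrm{SD}$, so $0.4378<\rho\le5/11$.*
2. *For every sufficiently large fixed $\kappa$, the best legal polyhedral schedule of size $\kappa$ has reuse $\Theta(M^{1/3})$.*
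3. *For fixed $0<\varepsilon<0.1$ and large $M$, the least size of a legal polyhedral schedule with reuse at least $M^{\rho-\varepsilon}$ is $\Theta(\log M)$.*

*Proof.* For part 1, substitute $(x,y)=(t+i,t-i)$. Any finite set of rational pairs can be scaled so that $i$ and $t$ are integers. Keeping one pair for each difference gives a front and enlarges no projection. The two definitions therefore agree.

For part 2, the upper bound is Theorem 2. For the lower bound, let $q=\lfloor(M/4)^{1/3}\rfloor$ and write $i=q^3i'+i_1+qi_2+q^2i_3$ with digits in $[q]$. Take $\mathrm{grp}(i)=i'$ and $\tau(i)=i_1-q^2i_3$. Within a group, the quantities $\tau-i$, $\tau$ and $\tau+i$ do not depend on $i_1$, $i_2$ and $i_3$, respectively. Lemma 2 applies with $|G|=q^3$ and $F(G)\le q^2$, giving cost $O(N^3/q)$.

Part 3 follows from Theorem 1, applied with $\varepsilon/2$, and Theorem 2, since $\rho-\varepsilon>1/3$. ∎

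The existence of a polynomial gap does not depend on [13], since Eq. 2 already gives $\rho>1/3$.

The same argument applies to any finite set of slopes. After a rational change of variables, the distinguished projection becomes $i$ and the others become multiples of $t+z_ji$ with integers $z_j$. The arithmetic Kakeya conjecture [15, Conjecture 3] thus says that $\rho$ can be arbitrarily small for the nests $E(1;z_1,\dots,z_n)$. By Theorem 1 it is equivalent to a data-movement lower bound: *for every $\varepsilon>0$, one of these three-loop nests needs $\Omega(N^3/M^\varepsilon)$ loads under every legal schedule, for large $N$.*

### 4.4 A Nearly Linear Gap

Reuse in a channel-innermost nest is $O(M)$ by Theorem 1. Bounded-size schedules can miss almost all of it.

**Theorem 3.** *For every $\varepsilon>0$ there are an evaluation nest and a constant $C$ with the following property. For all sufficiently large $M$ and large $N$, some legal schedule has reuse at least $M^{1-\varepsilon}$, while every legal polyhedral schedule of size $\kappa$ has reuse at most $2^{C\kappa}M^\varepsilon$.*

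*Proof.* Choose an integer $b\ge\max(2,1/\varepsilon)$ and set $n=b^2$. For an integer $q>n$, let

$$\Delta=\prod_{j=1}^n(q-j),\qquad z_j=\frac{\Delta}{q-j}.$$

Since $b/n\le\varepsilon$, Theorem 2 gives the bound on polyhedral schedules.

For $x\in[q]^{b+1}$, define integers $i,t_1,\dots,t_b$ by the polynomial identity

$$iz^b+t_1z^{b-1}+\dots+t_b=\sum_{l=0}^bx_l\,(qz-\Delta)^lz^{b-l}.$$

The leading coefficient is $i=\sum_lx_lq^l$, which determines $x$. These points therefore form a front of size $q^{b+1}$.

Since $qz_j-\Delta=jz_j$, we have $\phi_j(i,t)=z_j^b\sum_lx_lj^l$. This takes at most $q(b+1)n^b$ values. Hence

$$\rho\ge1-\frac{\log\big(q(b+1)n^b\big)}{(b+1)\log q}.$$

For a sufficiently large constant $q$, the right side exceeds $1-1/b\ge1-\varepsilon$. Theorem 1 supplies the required schedule. ∎

## 5 UNDECIDABILITY OF THE OPTIMAL EXPONENT

**Theorem 4.** *There is an absolute constant $n_0$ such that no algorithm distinguishes the following two cases for channel-innermost nests with $a=2$ and $n=n_0$.*

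- *(Yes) $\rho=1/2$. Moreover, for every $\varepsilon>0$ and large $N$, legal polyhedral schedules of size independent of $M$ attain reuse $\Omega(M^{1/2-\varepsilon})$.*
- *(No) $\rho<1/2$.*

*The number of loops and the subscript maps form the input.*

The problem is therefore undecidable whether one optimizes over all legal schedules or only over polyhedral families of arbitrary constant size.

### 5.1 Encoding Relations in Subscripts

Let $\mathcal G$ be a finite alphabet, and let $\mathcal R$ be a finite set of integer polynomials in the noncommuting variables $\mathcal G$. Choose $\ell\ge1$ at least as large as all their degrees. Let $W$ be the set of words of length at most $\ell$, including the empty word $e$. For $r=\sum_ur_uu\in\mathcal R$ and $\xi\in\mathbb Z^W$, write $\langle r,\xi\rangle=\sum_ur_u\xi_u$.

Besides $c$, the nest of $\mathcal R$ has loop indices $(\xi,\zeta)\in\mathbb Z^W\times\mathbb Z^W$. The output index is $i=(\xi_e,\zeta_e)$, and the remaining coordinates form $t$. The subscript maps are

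$$\xi,\qquad\zeta,\qquad\xi+\zeta,\qquad(\xi_{ug}+\zeta_u)_{|u|<\ell}\ \ (g\in\mathcal G),\qquad(\langle r,\xi\rangle,\zeta)\ \ (r\in\mathcal R). \tag{7}$$

Thus $n=3+|\mathcal G|+|\mathcal R|$. The first two maps give $|G|\le F(G)^2$, so $\rho\le1/2$.

### 5.2 Approximate Solutions Give Good Schedules

**Lemma 5.** *Suppose that, for every $\eta>0$, the letters can be replaced by rational $s\times s$ matrices, for some $s\ge1$, so that every $r\in\mathcal R$ has rank at most $\eta s$. Then the nest of $\mathcal R$ is a Yes instance.*

*Proof.* Fix $\eta<1$ and such matrices, and identify each word with its matrix product. Let $\Delta$ be a common denominator for the words in $W$. For $x,y\in\{0,\Delta,\dots,(q-1)\Delta\}^s$, put

$$\hat\xi_u=ux\in\mathbb Z^s,\qquad\hat\zeta_u=uy\in\mathbb Z^s.$$

Apply the maps of Eq. 7 to $(\hat\xi,\hat\zeta)$. The results are linear functions of

$$x,\qquad y,\qquad x+y,\qquad gx+y,\qquad(rx,y),$$

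respectively. Each has rank at most $(1+\eta)s$ as a function of $(x,y)$, and has integer coordinates of size $O(q)$. Each therefore takes $O(q^{(1+\eta)s})$ values.

Let $\psi(v)=\sum_{l<s}q^lv_l$, and let $G$ be the set of points $(\xi,\zeta)$ with $\xi_u=\psi(\hat\xi_u)$ and $\zeta_u=\psi(\hat\zeta_u)$. The output index $(\psi(x),\psi(y))$ determines $(x,y)$, so $G$ is a front of size $q^{2s}$. The subscript maps commute with $\psi$, so $F(G)=O(q^{(1+\eta)s})$.

We have $\pi(G)=\{0,\Delta,\dots,(q^s-1)\Delta\}^2$. The coordinatewise labeling

$$\mathrm{grp}(i)=\big(i\bmod\Delta,\ \lfloor i/(\Delta q^s)\rfloor\big)$$

partitions $\mathbb Z^2$ into translates of $\pi(G)$. The corresponding $\tau(i)$ is a linear function of the lowest $s$ base-$q$ digits of the two coordinates of $\lfloor i/\Delta\rfloor$. The schedule of Lemma 2 thus has size independent of $q$.

Take $q=\lfloor(M/(n+1))^{1/(2s)}\rfloor$. For large $N$ there are $O(N^2/|G|)$ groups, so the reuse is $\Omega(|G|/F(G))=\Omega(M^{(1-\eta)/2})$. Letting $\eta\to0$ and using Theorem 1 gives $\rho=1/2$. ∎

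### 5.3 Inconsistent Relations Exclude Good Schedules

We use the following form of the Balog–Szemerédi–Gowers theorem, which combines [17, Theorem 2.29] with the standard inequality $|U+U|\,|V|\le|U+V|^2$.

> Let $X,Y$ be finite subsets of an abelian group, and let $E\subset X\times Y$. Suppose that $X$, $Y$ and $\{x+y:(x,y)\in E\}$ have at most $F$ elements each, and that $|E|\ge F^2/K$. Then some $U\subset X$ satisfies $|U|\ge(2K)^{-C}F$ and $|U+U|\le(2K)^CF$, where $C$ is absolute.

**Lemma 6.** *If $1$ lies in the two-sided ideal generated by $\mathcal R$ over $\mathbb Z$, then the nest of $\mathcal R$ has $\rho<1/2$.*

*Proof.* Fix an identity

$$1=\sum_k\pm\,u_kr_kv_k \tag{8}$$

with words $u_k,v_k$ and $r_k\in\mathcal R$. Let $D=\max_k(|u_k|+\ell+|v_k|)$.

Let $G$ be any front, and write $F=F(G)$ and $|G|=F^2/K$, so that $K\ge1$. The notation $\alpha\lesssim\beta$ means $\alpha\le(2K)^C\beta$ for a constant $C$ independent of $G$. Every integer $m$ below is also independent of $G$. We will show that $F\lesssim1$.

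**Step 1: An approximately additive set.** View $G$ as a bipartite graph with edges $(\xi,\zeta)$. Delete the vertices $\xi$ of degree below $F/(2K)$, which leaves at least half of the edges. By the first three maps of Eq. 7, the quoted theorem applies. It gives a set $U$ of remaining vertices with $|U|\gtrsim F$ and $|U+U|\lesssim F$. By the degree bound, $\gtrsim F^2$ edges meet $U$.

Repeat the argument on those edges with the two sides exchanged. We obtain $V$ with $|V+V|\lesssim F$ such that $G'=G\cap(U\times V)$ has $|G'|\gtrsim F^2$.

Every $\phi_j$ has a fiber of size $\gtrsim F$ in $G'$. By Eq. 6, for any finite set $Z$,

$$|Z+G'|\lesssim F^2\quad\Longrightarrow\quad|\phi_j(Z)|\lesssim F\ \text{ for all }j. \tag{9}$$

Let $H=(U-U)+(V-V)$. This set is symmetric and contains zero, and $G'$ lies in a translate of $H\times H$. It has four properties.

(a) *$|mH|\lesssim F$.* For $P=U\times V$, Eq. 5 shows that $Z=mP-mP$ satisfies the hypothesis of Eq. 9. Its image under $\xi+\zeta$ is $mH$.

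(b) *The coordinate $h_e$ takes $\gtrsim F$ values on $H$, and each of its fibers in $mH$ has size $\lesssim1$.* The first claim holds because $\pi$ is injective on $G'$. The second follows from the first, (a) and Eq. 6.

(c) *For each letter $g$, the vector $(h'_u-h_{ug})_{|u|<\ell}$ takes $\lesssim F$ values as $h,h'$ range over $H$.* By (a), Eq. 9 applies to $Z=H\times H$. Now use the map for $g$ and the symmetry of $H$.

(d) *For each $r\in\mathcal R$, the form $\langle r,h\rangle$ takes $\lesssim1$ values on $H$.* Apply Eq. 9 to $H\times H$ and the map for $r$, and use $|H|\gtrsim F$.

**Step 2: Extension to longer words.** We construct a set $\mathcal H$ of families $(h^v)_{|v|\le D}$, with every $h^v\in H$, such that:

- $|\mathcal H|\gtrsim F$, and different families have different values of $h^e_e$;
- for all letters $g$ and all words with $|v|<D$ and $|u|<\ell$, the difference $h^{gv}_u-h^v_{ug}$ is constant on $\mathcal H$.

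By (b), choose $H_0\subset H$ with $|H_0|\gtrsim F$ and distinct $e$-coordinates. Start with the one-member families $h^e\in H_0$, and add the other words in order of length.

To add $gv$, consider all pairs consisting of a current family and an element $h'\in H_0$. By (c), the vector $(h'_u-h^v_{ug})_{|u|<\ell}$ takes $\lesssim F$ values on these $\gtrsim F^2$ pairs. Some value therefore occurs for $\gtrsim F$ pairs. No family occurs in two of them, because the family and the value determine $h'_e$ and hence $h'$. Keep these pairs and set $h^{gv}=h'$. The number of steps is independent of $G$, so the construction is complete.

Define functions $x_v=h^v_e$ on $\mathcal H$, and write $\equiv$ for equality up to an additive constant. Induction on $|u|$, using $h^v_{ug}\equiv h^{gv}_u$, gives

$$h^v_u\equiv x_{uv}\qquad(|u|\le\ell,\ |uv|\le D). \tag{10}$$

**Step 3: Following the identity.** For an integer polynomial $f=\sum_vf_vv$ of degree at most $D$, put $x_f=\sum_vf_vx_v$. Call $f$ *small* if $x_f$ takes $\lesssim1$ values on $\mathcal H$. A signed sum of boundedly many small polynomials is small.

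Each $r_kv_k$ is small by (d), since Eq. 10 gives $x_{r_kv_k}\equiv\langle r_k,h^{v_k}\rangle$.

Next, if a fixed polynomial $f$ of degree below $D$ is small, then so is $gf$ for every letter $g$. To see this, let $h=\sum_vf_vh^v$, which lies in $mH$ for $m=\sum_v|f_v|$. Its coordinate $h_e=x_f$ takes $\lesssim1$ values. By (b), the whole vector $h$ takes $\lesssim1$ values. By Eq. 10, $x_{gf}\equiv h_g$, so $gf$ is small.

It follows that each $u_kr_kv_k$ is small. By Eq. 8, the polynomial $1$ is small. But $x_e$ takes $|\mathcal H|\gtrsim F$ values, so $F\lesssim1$.

We have shown that $F\le(2K)^C$ for a constant $C\ge1$. Equivalently, $|G|\le2F(G)^{2-1/C}$ for every front. Applying this to $G^{(L)}$ and letting $L\to\infty$ removes the factor 2, by Eq. 4. Hence $\rho\le1-1/(2-1/C)<1/2$. ∎

### 5.4 Putting the Reduction Together

Kharlampovich [18] constructed a finitely presented solvable group $\Gamma$ with undecidable word problem. Solvable groups satisfy the Følner condition: for every finite $E\subset\Gamma$ and $\eta>0$, there is a nonempty finite $\Phi\subset\Gamma$ such that $E\gamma\subset\Phi$ for at least $(1-\eta)|\Phi|$ elements $\gamma\in\Phi$.

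*Proof of Theorem 4.* Fix a finite presentation of $\Gamma$. Give inverses their own letters, and include $gg^{-1}$ and $g^{-1}g$ among the relators. Add eight new letters $g'_1,\dots,g'_4,g''_1,\dots,g''_4$.

Given a word $w$ in the group letters, let $\mathcal R_w$ consist of $v-1$ for each relator $v$, together with

$$r_w=1-\sum_{k=1}^4g'_k\,(w-1)\,g''_k.$$

The nest of $\mathcal R_w$ is computable from $w$, and its number of inputs does not depend on $w$.

Suppose that $w=1$ in $\Gamma$. Then $w$ can be reduced to the empty word by inserting and deleting relators. Each step changes it by a polynomial $\pm u(v-1)u'$. Hence $w-1$ lies in the ideal of $\mathcal R_w$, and so does $1$. By Lemma 6 the nest is a No instance.

Suppose that $w\ne1$, and let $0<\eta\le1/4$. Apply the Følner condition to the set $E$ of all suffixes of $w$ and of the relators. Put $s=|\Phi|$, and call $\gamma\in\Phi$ *good* if $E\gamma\subset\Phi$. Let a group letter $g$ act on $\mathbb Q^\Phi$ by sending the basis vector $[\gamma]$ to $[g\gamma]$ when $g\gamma\in\Phi$, and to zero otherwise.

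Every relator $v$ fixes the good basis vectors, so $v-1$ has rank at most $\eta s$. For good $\gamma$ we also have $(w-1)[\gamma]=[w\gamma]-[\gamma]\ne0$. Each pair $\{\gamma,w\gamma\}$ meets the pairs of at most two other good elements. At least $s/4$ of these pairs are therefore disjoint, and $w-1$ has rank at least $\lceil s/4\rceil$.

The identity matrix is a sum of four matrices of rank at most $\lceil s/4\rceil$. Each can be written as $g'_k(w-1)g''_k$ with rational matrices $g'_k,g''_k$, which makes $r_w$ zero. By Lemma 5 the nest is a Yes instance.

An algorithm separating the two cases would thus solve the word problem of $\Gamma$. ∎

## 6 CNN LAYERS WITH A FIXED ACCUMULATION ORDER

We return to Eq. 1. Fix the kernel size $N_r\times N_s$, let $k,c,h,w$ range over $[N]$, and allow any batch size. Prescribe one of the six lexicographic orders of $c,r,s$ for the accumulation. Let $J\in\{1,N_r,N_s,N_rN_s\}$ be the product of the extents of the kernel loops nested inside $c$.

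**Theorem 5.** *As $M\to\infty$ with $N\ge M^2$, the best reuse of a schedule that respects the prescribed order is $(\tfrac12+o(1))\sqrt{JM}$. One level of rectangular tiling attains it.*

*Proof.* As in the matrix multiplication bound of Smith et al. [23], use segments of $2M$ loads, which access at most $3M$ words. Let $S'$ consist of the first $N$ iterations of a segment, or all of them if there are fewer. Suppose that $S'$ uses $o$ outputs, and $f_c$ words of $In$ and $Ker$ in channel $c$.

For each output, any $N$ consecutive updates include at most $J$ from one channel. Also, a word of $In$ and a word of $Ker$ determine an iteration. The number of iterations of $S'$ in channel $c$ is therefore at most

$$\min(oJ,\ f_c^2/4)\le\tfrac12f_c\sqrt{oJ}.$$

Summing over $c$ gives

$$|S'|\le\tfrac12(3M-o)\sqrt{oJ}\le M\sqrt{JM}.$$

For large $M$ this is less than $N$, so $S'$ is the whole segment. The number of segments tends to infinity, and the upper bound on reuse follows.

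For the matching schedule, fix $0<\eta<1$. Tile the outputs with

$$T_n=1,\qquad T_h=T_w=\lfloor(JM)^{1/4}\rfloor,\qquad T_k=\lfloor(1-\eta)\sqrt{M/J}\rfloor.$$

Keep one output tile in cache while the reduction loops run in the prescribed order. For each value of $c$ and of the kernel loops outside it, load $T_kJ$ kernel words and at most $(T_h+N_r)(T_w+N_s)$ input words. These number at most $(2+o(1))\sqrt{JM}$, fit beside the outputs, and serve $(1-\eta-o(1))JM$ iterations. Output loads and partial tiles contribute lower-order terms. Let $\eta\to0$. ∎

For a $3\times3$ kernel, accumulating with the channel innermost thus costs asymptotically three times as many loads as accumulating with it outermost.

## 7 RELATED WORK

**Communication-optimal tiling:** Christ et al. [3] derived the exponent for affine nests from discrete Hölder–Brascamp–Lieb inequalities and proved it computable. Demmel and Rusciano [4] attained it for nests without dependences. Dinh and Demmel [5] treated small loop bounds for coordinate subscripts. Bounds for reorderable CNNs appear in [6, 7], and the case $J=N_rN_s$ of Theorem 5 has the order of growth found there. Eq. 3 differs from these inequalities because legality makes one projection injective, and sets with additive structure then cease to be extremal.

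**Analysis of affine programs:** Elango et al. [8] and Olivry et al. [9] generate lower bounds from dependence graphs. Theorem 4 implies that, in our model, no terminating analysis can always return the tight exponent in a form that can be compared with $1/2$. Zhu et al. [25] prove NP-hardness and #P-hardness results for the reuse intervals of a given affine program. Those results concern a fixed execution order.

**Arithmetic projections:** The sum-difference problem is due to Bourgain [22] and Katz and Tao [12]. Digit powers and coverings by random translates are standard tools for it [15]. The front in Theorem 3 extends Tao's example for slopes of large height [14] to higher degree. Step 1 of Lemma 6 follows the use of the Balog–Szemerédi–Gowers theorem in [22] and [14]. Tao goes on to control polynomial expressions in commuting rational slopes, whereas Steps 2 and 3 handle noncommuting operators implicit in the set itself. Bakshi et al. [26] connect arithmetic Kakeya sets to linear hashing. We know of no earlier connection to loop scheduling.

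**Undecidability from groups:** The use of finite approximations to Kharlampovich's group comes from Slofstra [21] and from Kühne and Yashfe [19]. Yashfe [20] used this approach to prove that membership in the closed entropy cone is undecidable. That problem prescribes many entropies at once. A nest supplies only upper bounds on input footprints and a single lower bound on the number of outputs, so Lemma 6 has to recover the algebraic structure from these.

## 8 DISCUSSION

Table 1 summarizes the effect of fixing the accumulation order.

**Table 1: Effect of the accumulation order for large loop bounds**

| | Free reordering [3, 4] | Program order |
|---|---|---|
| Optimal exponent | Rational and computable | Equality with $1/2$ undecidable |
| Size of a near-optimal polyhedral schedule | $O(1)$ | Can be $\Theta(\log M)$ |
| Loss from bounded size | Constant factor | Can be $M^{1-\varepsilon}$ |
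| Optimal exponent for Listing 2 | $1$ | $1-1/\mathrm{SD}>0.4378$ |
| Bounded-size exponent for Listing 2 | $1$ | $1/3$ |

The results are asymptotic, and we do not claim speedups at present cache sizes. Listing 2 is a simple kernel, but the nests in Theorems 3 and 4 are designed for the proofs and have many loops or large coefficients. The model allows any legal reordering of the given operations. It does not allow splitting the statement or replacing it by an algebraically different algorithm.

Two questions remain. Theorem 1 does not cover nests that mix the innermost index with other indices in a subscript. Theorem 4 concerns an exact threshold, and leaves open whether $\rho$ can be approximated to any requested accuracy.

## 9 CONCLUSION

The freedom to reorder sums is essential to the general optimality of bounded-size tiling. Without it, the optimal reuse of a channel-innermost nest is governed by an arithmetic projection inequality. Bounded-size polyhedral schedules can then lose a factor almost as large as the cache, and no algorithm decides whether the optimal exponent is $1/2$. Large stride-one convolutions with a fixed kernel avoid both obstacles, since rectangular tiles remain optimal under each order of their reduction loops.
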